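\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mrm}[1]{\mathrm{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{problem}[defi]{Problem}
\newtheorem{assumption}[defi]{Assumption}

\title{\LARGE \bf
Model Predictive Control of District Heating Grids Using Finite Forecasts: A Critical Horizon and an Entropy Law for Worst-Case Storage Size
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
District heating grids (DHGs) with renewable supply rely on many distributed thermal energy storages.
A planner can size these storages with a whole season in view, whereas model predictive control (MPC) sees only a finite forecast.
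In this paper, we determine how much storage this difference costs in the worst case over all grids and all profiles of supply and demand.
We assume convex hydraulic constraints and exact forecasts within the horizon.
The planner uses flows that keep the temperature bounds invariant, and leaves a reserve that can charge or discharge a fraction $\delta$ of each planned capacity per horizon.
For $\delta\geq1$, a predictive controller satisfies all constraints for all time without additional storage.
For $0<\delta<1$, the total storage has to grow by the factor $(2/\eta_\delta+o(1))H$ as $H\to\infty$, where $H$ is the Shannon entropy of the planned capacities and $\eta_\delta$ solves an explicit scalar equation.
A convex multi-step MPC with a hyperbolic cosine terminal cost attains this factor on every topology.
An analytical case study of a lossless grid shows that no controller can improve on it.
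The threshold $\delta=1$ and the order of growth persist for nonconvex hydraulic constraints.
\end{abstract}

\section{Introduction}
District heating grids (DHGs) increasingly draw their heat from renewable sources and waste heat, whose availability does not follow the demand.
Thermal energy storages (TESs) placed throughout the grid bridge this mismatch.
With several TESs, however, the operator must decide where to store heat before knowing where it will be needed.
Hence, a grid can run out of heat in operation although a planner with full knowledge of the future could have served every consumer.
This raises the question of how long the forecast and how large the TESs have to be, and of how both scale with the grid.

We divide the related work into model predictive control (MPC) of DHGs on the one hand, and general results on decisions under limited foresight on the other.

Building on the models in \cite{krug,machado}, Rose, Gernandt, Machado and Schiffer \cite{rose} stabilize a steady state of a DHG with several TESs by MPC with terminal ingredients.
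They assume initial feasibility, observe numerically that the preview of a set point change is beneficial, and leave time-varying references and scalability for future work.
Economic MPC is developed in \cite{sibeijn} for prosumer grids and in \cite{azzam} with cyclic terminal conditions.
Storages are sized by numerical optimization in \cite{sollich}, and energy system devices are sized under closed-loop operation in \cite{koepele}.

For a fixed linear system, it is shown in \cite{liu} that the safe set with finite preview approaches the one with infinite preview exponentially fast, with constants that depend on the system.
For $n$ queues that share one server, an online scheduler needs buffers that are larger than those of a clairvoyant one by a factor of order $\log n$ \cite{barnoy,fleischer}.
In the related cup game with a varying number of servers, the optimal backlog is of order $n$ \cite{westover}, and it drops to $O(\varepsilon^{-1}\log n)$ if the servers are faster by a factor $1+\varepsilon$ \cite{narayanan}.
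These queueing results concern equal buffers, particular service constraints and no forecast.
Scheduling under arbitrary time variations is compared with lookahead policies in \cite{neely10}.
To the best of our knowledge, the exact trade-off between forecast, reserve and storage is known neither for DHGs nor for these queueing models.

This paper determines the trade-off for the model of \cite{rose}.
Suppose that a planner who knows the future can operate the DHG with TES capacities $c_1,\ldots,c_n$, using flows that keep the temperature bounds invariant.
Suppose also that the planner leaves a reserve that can move $\pm\delta c_i$ into the $i^{\mrm{th}}$ TES within one forecast horizon.
For exact forecasts and convex hydraulic constraints, we make three contributions.
First, for $\delta\geq1$, we give a predictive controller that never violates a constraint and needs only the planner's capacities.
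Second, for $0<\delta<1$, we give terminal ingredients with which a convex multi-step MPC remains feasible for all time.
It needs $(2/\eta_\delta+o(1))H(c)$ times the planner's total storage as $H(c)\to\infty$, where $\eta_\delta$ is defined in Lemma~\ref{lem:scalar} and
\begin{equation}\label{eq:entropy}
H(c)=\sum_{i=1}^n\pi_i\ln\frac1{\pi_i},\qquad \pi_i=\frac{c_i}{\|c\|_1}.
\end{equation}
Third, we construct grids in which every controller needs this much storage, with the same constant.
For equal TESs, $H(c)=\ln n$.
Thus, the worst-case storage factor is bounded independently of the grid size if and only if the reserve alone can fill the planned capacities within the forecast horizon.

The averaging of plans in the first result is borrowed from \cite{lin}, and exponential Lyapunov functions are an established tool in queueing, see e.g. \cite{neely06}.
The sharp constant comes from a new Lyapunov function that is exponential in the actual storage levels and affine in the unknown levels of the planner.

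Section~\ref{sec:model} contains the model and the sizing problem.
In Section~\ref{sec:mpc}, we state the main theorem and analyze the controllers, also for nonconvex hydraulics.
The case study in Section~\ref{sec:case} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\R_+$ for the positive reals and $\N$ for the non-negative integers.
Inequalities between vectors hold entry-wise, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual norms.
A finite set $\mc S$ has cardinality $|\mc S|$ and indicator function $\mathbf 1_{\mc S}$.
The projection of a real number onto $[a,b]$ is $\mrm{sat}_{[a,b]}$, and $\mbb E$ denotes expectation.

\section{Thermo-hydraulic model}\label{sec:model}
As in \cite{rose}, a DHG is a connected directed graph $(\mc V,\mc E)$.
Its vertices are the pipe intersections and the hot and cold layers of $n$ stratified TESs.
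Its edges are the pipes and the heat exchangers (HXs) of producers and consumers.
The topology and the positions of the TESs are arbitrary.

\subsection*{Balance of mass}
Let $B_{\mrm p}$, $B_{\mrm h}$ and $B_{\mrm c}$ collect the rows of the incidence matrix that belong to intersections, hot layers and cold layers, with inflow counted as positive.
The edge flows $q\geq0$ and the masses $m\in\R^n$ of the hot layers obey
\begin{equation}\label{eq:mass}
B_{\mrm p}q=0,\qquad (B_{\mrm h}+B_{\mrm c})q=0,\qquad \dot m=B_{\mrm h}q .
\end{equation}
The $i^{\mrm{th}}$ cold layer has mass $m_{\mrm{tes},i}-m_i$, and all remaining components have constant positive mass.
We require $q\in\mbb F_0$, where the compact set $\mbb F_0$ encodes the algebraic equations in \eqref{eq:mass} and the limits of pipes and pumps.
The following is assumed everywhere except in Proposition~\ref{prop:nonconvex}.
\begin{assumption}\label{ass:convex}
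The set $\mbb F_0$ is convex.
\end{assumption}
This covers the flow bounds in \cite{rose} and the convex pressure constraints in \cite{sibeijn}.
The $i^{\mrm{th}}$ TES has the usable capacity $C_i$, that is, we require
\begin{equation}\label{eq:tank}
m_i(t)\in[\overline m_i-C_i/2,\ \overline m_i+C_i/2]\subset(0,m_{\mrm{tes},i}).
\end{equation}

\subsection*{Balance of energy}
Each component $z\in\mc V\cup\mc E$ has a mass $M_z$, a temperature $T_z$ and a heat loss coefficient $\kappa_z\geq0$.
With unit specific heat and ambient temperature $T_{\mrm a}$, the energy balance is
\begin{equation}\label{eq:energy}
M_z\dot T_z=g_z(T,q)+P_z,
\end{equation}
where, for a vertex $v$ and an edge $e$ with source vertex $v'$,
\begin{align*}
g_v(T,q)&=\textstyle\sum_{f\text{ enters }v}q_f(T_f-T_v)-\kappa_v(T_v-T_{\mrm a}),\\
g_e(T,q)&=q_e(T_{v'}-T_e)-\kappa_e(T_e-T_{\mrm a}).
\end{align*}
Time is divided into steps $[k\Delta t,(k+1)\Delta t)$, $k\in\N$.
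During step $k$, we require
\begin{equation}\label{eq:thermal}
T^-\leq T(t)\leq T^+,\qquad P^-(k)\leq P(t)\leq P^+(k).
\end{equation}
The bounds $P^-(k)\leq P^+(k)$ describe supply and demand and may vary arbitrarily with $k$.
At a producer, they delimit the available heat flow.
At a consumer, both equal the negative demand.
Elsewhere, both vanish.

We call a flow \emph{safe} in step $k$ if it belongs to
\begin{align*}
\mbb F(k)=\{q\in\mbb F_0:\ &g(T^-,q)+P^+(k)\geq0,\\
&g(T^+,q)+P^-(k)\leq0\}.
\end{align*}
These inequalities are linear in $q$.
They are the usual corner conditions for the controlled invariance of a box under a monotone system, cf.\ \cite{meyer}.
\begin{lemma}\label{lem:safe}
Let $q\in\mbb F(k)$ be applied in step $k$, together with the local feedback
\begin{equation}\label{eq:thermostat}
P_z=\mrm{sat}_{[P_z^-(k),P_z^+(k)]}\big(-g_z(T,q)\big).
\end{equation}
If \eqref{eq:tank} holds during this step and $T^-\leq T\leq T^+$ holds at its beginning, then \eqref{eq:thermal} holds during the step.
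\end{lemma}
\begin{proof}
The masses are positive and continuous, and the closed-loop vector field is Lipschitz in $T$.
Let $T$ lie in the box with $T_z=T_z^-$.
Since $g_z$ is nondecreasing in all other temperatures, $g_z(T,q)\geq g_z(T^-,q)\geq-P_z^+(k)$.
Hence, \eqref{eq:thermostat} gives $P_z\geq-g_z(T,q)$, so that $\dot T_z\geq0$.
In the same way, $\dot T_z\leq0$ if $T_z=T_z^+$.
The vector field thus points into the box on every face, and the box is invariant by Nagumo's theorem \cite{blanchini}.
\end{proof}

\subsection*{State space model}
Fix planned capacities $c\in\R_+^n$, a reserve $\delta>0$ and a horizon $N\geq1$.
The storage levels $x_i=(m_i-\overline m_i)/c_i$ under step-wise constant safe flows satisfy exactly
\begin{equation}\label{eq:levels}
x(k+1)-x(k)\in\mbb S(k):=E\,\mbb F(k),
\end{equation}
where $E=\Delta t\,\mrm{diag}(c)^{-1}B_{\mrm h}$.
The increments that leave the reserve unused form the convex set
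\begin{equation*}
\mbb S_\delta(k)=\{s\in\R^n:\ s+[-\delta/N,\delta/N]^n\subset\mbb S(k)\}.
\end{equation*}
In physical terms, the net inflow of the $i^{\mrm{th}}$ TES can still be changed by $\pm\delta c_i/(N\Delta t)$.
This is a quantitative form of the rank condition in \cite{rose}, under which the stored masses can be actuated independently.
\begin{defi}[Schedulability]\label{def:schedule}
A \emph{scenario} consists of an initial state with $T^-\leq T(0)\leq T^+$ and the sequence $(P^-(k),P^+(k))_{k\in\N}$.
A \emph{schedule} on an interval of $\N$ is a sequence $w$ with
\begin{equation*}
\|w(k)\|_\infty\leq\tfrac12,\qquad w(k+1)-w(k)\in\mbb S_\delta(k).
\end{equation*}
The scenario is \emph{schedulable} if it admits a schedule on $\N$ with $w(0)=x(0)$.
\end{defi}
The restriction to safe flows means that the planner does not count on heat stored within the temperature band.
For prescribed temperatures, $T^-=T^+$, it is no restriction, since \eqref{eq:thermal} then forces the mean flow of each step to be safe.

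A \emph{controller with horizon $N$} is any rule that determines $q(t)\in\mbb F_0$ and $P(t)$ during step $k$ from the initial state and the bounds $P^\pm(0),\ldots,P^\pm(k+N-1)$.
This includes every state feedback with memory.
Its flows need not be safe or step-wise constant.
\begin{defi}[Required storage]\label{def:storage}
Capacities $C\geq c$ are \emph{sufficient} if every DHG with these usable capacities has, for every $\Delta t>0$, a controller with horizon $N$ that ensures \eqref{eq:tank} and \eqref{eq:thermal} for all $t\geq0$ in every schedulable scenario.
The infimum of $\|C\|_1$ over all sufficient $C$ is denoted by $C^*(c,\delta,N)$.
\end{defi}

\section{Model predictive controller}\label{sec:mpc}
The terminal cost and the storage law are both expressed through the functions
\begin{equation*}
p(\eta)=\frac{\eta}{e^\eta-1}\in(0,1),\qquad\Lambda(\eta)=p(\eta)-1-\ln p(\eta)
\end{equation*}
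of $\eta>0$.
By part (i) of the next lemma, $\Lambda$ is the quantity that is bounded by $\eta^2/8$ in Hoeffding's lemma \cite{hoeffding}.
\begin{lemma}\label{lem:scalar}
Let $0<\delta<1$, $\eta>0$, $p=p(\eta)$ and $\lambda=e^{\Lambda(\eta)-\eta\delta}$.

(i)~The function $f_\alpha(\eta)=\ln(1-\alpha+\alpha e^\eta)-\alpha\eta$ has the maximum $\Lambda(\eta)$ over $\alpha\in[0,1]$, attained at $\alpha=(1-p)/\eta\in(0,1)$.

(ii)~There is a unique $\eta_\delta>0$ with $\Lambda(\eta_\delta)=\delta\eta_\delta$, and $\lambda<1$ for $\eta<\eta_\delta$.

(iii)~For all $s\in[p,p+\eta]$ and $\tau\in\R$,
\begin{equation}\label{eq:scalar}
e^\tau(s-\tau-\eta\delta)\leq\lambda s .
\end{equation}
\end{lemma}
\begin{proof}
The function $f_\alpha(\eta)$ is strictly concave in $\alpha$ and vanishes for $\alpha\in\{0,1\}$.
It is stationary where $1-\alpha+\alpha e^\eta=1/p$, which gives (i).

For $0<\alpha<1$, $f_\alpha$ is strictly convex in $\eta$ with $f_\alpha(0)=0$, so $f_\alpha(\eta)/\eta$ increases strictly.
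By (i), so does the continuous function $\Lambda(\eta)/\eta$.
It tends to $0$ as $\eta\to0$ and to $1$ as $\eta\to\infty$, which gives (ii).

The maximum over $\tau$ of the left-hand side of \eqref{eq:scalar} is $e^{s-1-\eta\delta}$.
Thus, (iii) amounts to $s-1-\ln s\leq\Lambda(\eta)$.
Here, the left-hand side is convex in $s$, and equality holds at $s=p$ and at $s=p+\eta=pe^\eta$.
\end{proof}
We can now state the main result.
\begin{theo}\label{thm:main}
Under Assumption~\ref{ass:convex}, the required storage from Definition~\ref{def:storage} satisfies the following.

(i)~If $\delta\geq1$, then $C^*(c,\delta,N)=\|c\|_1$.

(ii)~If $0<\delta<1$ is fixed, then
\begin{equation*}
C^*(c,\delta,N)=\Big(\frac2{\eta_\delta}+o(1)\Big)H(c)\,\|c\|_1
\end{equation*}
as $H(c)\to\infty$, uniformly in $n$, $c$ and $N$.
\end{theo}
Part (i) follows from Proposition~\ref{prop:long}, and part (ii) from Propositions~\ref{prop:short} and~\ref{prop:lower}.
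All controllers in this section apply step-wise constant safe flows together with \eqref{eq:thermostat}.
The masses are then affine within each step.
By Lemma~\ref{lem:safe}, it therefore suffices to verify \eqref{eq:tank} at the sampling instants.

\subsection*{Feasibility for long forecasts}
\begin{prop}\label{prop:long}
Let Assumption~\ref{ass:convex} hold and $\delta\geq1$. Then $C=c$ is sufficient.
\end{prop}
\begin{proof}
At time $0$, choose a schedule $w^0$ on $\{0,\ldots,N\}$ with $w^0(0)=x(0)$, and set $w^j=w^0$ for $j<0$.
At each time $j\geq1$, choose any schedule $w^j$ on $\{j,\ldots,j+N\}$, with a free initial value.
These choices use only the current forecast.
They are possible because the schedule on $\N$ can be restricted to each window.
In step $k$, apply the increment
\begin{align*}
s(k)={}&\frac1N\sum_{j=k-N+1}^{k}\big(w^j(k+1)-w^j(k)\big)\\
&+\frac1N\big(w^k(k)-w^{k-N}(k)\big).
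\end{align*}
The first term lies in $\mbb S_\delta(k)$ by convexity.
The second has maximum norm at most $1/N\leq\delta/N$.
Hence, $s(k)\in\mbb S(k)$ is realized by a safe flow.
Induction gives $x(k)=\frac1N\sum_{j=k-N}^{k-1}w^j(k)$, and so $\|x(k)\|_\infty\leq\frac12$ for all $k$.
\end{proof}

\subsection*{Terminal ingredients for short forecasts}
For $\delta<1$, the reserve cannot repair the disagreement between successive plans.
We keep this disagreement from accumulating in any TES by means of the terminal cost
\begin{equation*}
V(x)=2\sum_{i=1}^n\pi_i\cosh(\eta x_i),
\end{equation*}
with $\pi_i$ from \eqref{eq:entropy}.
The stage costs $\ell_k(x,q)$ are continuous, convex and known within the horizon.
They satisfy $0\leq\ell_k\leq L/N$ for some $L\geq0$ whenever $q\in\mbb F_0$ and \eqref{eq:tank} holds.
After scaling, this admits pumping costs as well as the quadratic tracking of time-varying masses and flows.
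\begin{problem}[MPC with finite forecast]\label{prob:mpc}
At time $k_0$, with $\mc K=\{k_0,\ldots,k_0+N-1\}$, solve
\begin{align*}
\min_{\xi(\cdot),\,q(\cdot)}\ &\sum_{k\in\mc K}\ell_k(\xi(k),q(k))+V(\xi(k_0+N))\\
\text{s.t. }&\xi(k+1)=\xi(k)+Eq(k),\quad k\in\mc K,\\
&q(k)\in\mbb F(k),\quad k\in\mc K,\\
&\|\xi(k+1)-x(k_0)\|_\infty\leq2,\quad k\in\mc K,\\
&\xi(k_0)=x(k_0).
\end{align*}
\end{problem}
Problem~\ref{prob:mpc} is convex, although the DHG is nonlinear.
It is solved at $k_0=0,N,2N,\ldots$, and all $N$ optimal flows are applied.
By Proposition~\ref{prop:lower}, more frequent optimization cannot improve the leading term of the worst-case storage.
\begin{prop}\label{prop:short}
Let Assumption~\ref{ass:convex} hold, $0<\delta<1$ and $0<\eta<\eta_\delta$.
With $p$ and $\lambda$ from Lemma~\ref{lem:scalar}, put $\Gamma=\max\{2e^{\eta/2},(2\eta\delta+L)/(1-\lambda)\}$ and suppose that
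\begin{equation}\label{eq:sizing}
C_i\geq c_i\Big(4+\frac2\eta\ln\frac{\Gamma}{p\,\pi_i}\Big),\qquad i=1,\ldots,n.
\end{equation}
Then, in every schedulable scenario, Problem~\ref{prob:mpc} always has a solution, and the closed loop satisfies \eqref{eq:tank} and \eqref{eq:thermal} for all $t\geq0$.
\end{prop}
\begin{proof}
Let $w$ be a schedule on $\N$ with $w(0)=x(0)$.
It is unknown to the controller and enters only the analysis.
For $|r|\leq\frac12$, let $s_\pm(r)=p+\eta(\frac12\mp r)\in[p,p+\eta]$, and define
\begin{equation*}
\Psi(x,w)=\sum_{i=1}^n\pi_i\big(e^{\eta x_i}s_+(w_i)+e^{-\eta x_i}s_-(w_i)\big).
\end{equation*}
We show by induction that $\Psi(x(k_0),w(k_0))\leq\Gamma$ for $k_0=0,N,\ldots$.
Since $e^\tau(s-\tau)\leq e^{s-1}$ for all real $s$ and $\tau$, the initial value is at most $2e^{p+\eta/2-1}\leq\Gamma$.

Suppose that the bound holds at $k_0$, and write $x=x(k_0)$, $a=w(k_0)$ and $b=w(k_0+N)$.
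Then $p\,\pi_ie^{\eta|x_i|}\leq\Gamma$.
By \eqref{eq:sizing}, every feasible trajectory of Problem~\ref{prob:mpc} thus satisfies \eqref{eq:tank}.
For each $v$ with $\|v\|_\infty\leq\delta$, the trajectory
\begin{equation}\label{eq:candidate}
\xi'(k)=x+w(k)-a+\frac{k-k_0}{N}\,v
\end{equation}
is feasible, because its increments lie in $\mbb S(k)$ and $\|\xi'(k)-x\|_\infty\leq1+\delta$.
By compactness, a minimizer exists.
Let $y=x(k_0+N)$ be its terminal state and $J$ the sum of its stage costs.

Put $D=y-x-(b-a)$.
We apply \eqref{eq:scalar} with $s=s_\pm(a_i)$ and $\tau=\pm\eta(y_i-x_i)$, so that $s-\tau=s_\pm(b_i)\mp\eta D_i$.
After multiplication by $e^{\pm\eta x_i}$, this reads
\begin{equation*}
e^{\pm\eta y_i}\big(s_\pm(b_i)\mp\eta D_i-\eta\delta\big)\leq\lambda e^{\pm\eta x_i}s_\pm(a_i).
\end{equation*}
We sum over both signs and over $i$ with weights $\pi_i$.
Using $\cosh\leq|\sinh|+1$, we obtain
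\begin{align*}
\Psi(y,b)\leq{}&\lambda\Psi(x,a)+2\eta\delta\\
&+2\eta\sum_{i=1}^n\pi_i\sinh(\eta y_i)\big(D_i+\delta\,\mrm{sign}(y_i)\big).
\end{align*}
Now choose $v_i=-\delta\,\mrm{sign}(y_i)$ in \eqref{eq:candidate}.
Let $y'$ be the terminal state of this candidate and $J'$ the least sum of stage costs with which safe flows realize it.
Since $y-y'=D-v$, the second line above equals $\nabla V(y)^\top(y-y')$.
The feasible set and the stage costs are convex, so the optimality of $y$ gives
\begin{equation*}
0\leq\sigma(J'-J)+V(y+\sigma(y'-y))-V(y)
\end{equation*}
for $0<\sigma\leq1$.
Dividing by $\sigma$ and letting $\sigma\to0$ yields $\nabla V(y)^\top(y-y')\leq J'-J$.
Therefore,
\begin{equation}\label{eq:drift}
\Psi(y,b)\leq\lambda\Psi(x,a)+2\eta\delta+J'-J .
\end{equation}
As $J'-J\leq L$, the right-hand side is at most $\Gamma$.
This completes the induction, and Lemma~\ref{lem:safe} gives \eqref{eq:thermal}.
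\end{proof}
Summing \eqref{eq:sizing} with $L=0$ shows that
\begin{equation*}
\frac{C^*(c,\delta,N)}{\|c\|_1}\leq\frac2\eta H(c)+4+\frac2\eta\ln\frac\Gamma p
\end{equation*}
for every $\eta<\eta_\delta$, which is the upper bound in Theorem~\ref{thm:main}.(ii).

Inequality \eqref{eq:drift} also bounds the operating cost.
Let the stage costs depend only on $q$, and let $\hat\ell_k$ be the least cost of realizing the planner's increment in step $k$ under the least favorable use of the reserve.
Summing \eqref{eq:drift} over $j$ horizons gives
\begin{equation*}
\sum_{k<jN}\ell_k(q(k))\leq\sum_{k<jN}\hat\ell_k+2\eta\delta j+2e^{\eta/2}.
\end{equation*}
Relative to the cost scale $L$, the excess per horizon is thus $O(1/L)$, while \eqref{eq:sizing} grows only like $\ln L$.

\subsection*{Nonconvex hydraulic constraints}
Switched pumps and pressure balances around meshes can violate Assumption~\ref{ass:convex}.
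This affects only the constants.
\begin{prop}\label{prop:nonconvex}
Let $\mbb F_0$ be merely compact.
In every schedulable scenario, \eqref{eq:tank} and \eqref{eq:thermal} are ensured for all $t\geq0$

(i)~by a controller with horizon $N$, if $\delta\geq1$ and $C\geq3c$,

(ii)~by global minimizers of Problem~\ref{prob:mpc} with $\eta=\delta/8$, if $0<\delta<1$ and, for all $i$,
\begin{equation*}
C_i\geq c_i\Big(5+\frac{16}\delta\ln\frac{32+16L}{\delta^2\pi_i}\Big).
\end{equation*}
\end{prop}
\begin{proof}
For (i), suppose that $\|x(k_0)\|_\infty\leq\frac12$.
Choose any schedule $\tilde w$ on $\{k_0,\ldots,k_0+N\}$ and follow
\begin{equation*}
x(k)=\tilde w(k)+\Big(1-\frac{k-k_0}N\Big)\big(x(k_0)-\tilde w(k_0)\big).
\end{equation*}
The increments lie in $\mbb S(k)$, and $\|x(k)\|_\infty\leq\frac32$.
Since $\|x(k_0+N)\|_\infty\leq\frac12$, the procedure can be repeated.

For (ii), we keep the notation of the previous proof.
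Let $\phi(r)=\cosh(\eta r)$, $z=x-a$ and $\Phi=\sum_i\pi_i\phi(z_i)$.
We show by induction that $\Phi\leq(16+8L)/\delta^2$.
Initially, $\Phi=1$.
The bound implies $e^{\eta|z_i|}\leq(32+16L)/(\delta^2\pi_i)$, so every feasible trajectory satisfies \eqref{eq:tank}.

Choose $v_i=-\mrm{sat}_{[-\delta,\delta]}(z_i)$ in \eqref{eq:candidate}.
Distinguishing $|z_i|\leq\delta$ from $|z_i|>\delta$, we find
\begin{equation*}
\phi(y_i'-b_i)=\phi(z_i+v_i)\leq e^{-\eta\delta}\phi(z_i)+1 .
\end{equation*}
Global optimality gives $\sum_i\pi_i(\phi(y_i)-\phi(y'_i))\leq L/2$.
Let $\chi_i(r)=\phi(r-b_i)-\phi(r)$.
For $|r-x_i|\leq2$, both $r$ and $r-b_i$ are within distance $3$ of $z_i$.
Since $\phi''=\eta^2\phi$, it follows that $|\chi_i'(r)|\leq\frac12\eta^2e^{3\eta}\phi(z_i)$.
Moreover, $|y_i-y_i'|\leq4$ and
\begin{align*}
\phi(y_i-b_i)={}&\phi(y_i'-b_i)+\phi(y_i)-\phi(y_i')\\
&+\chi_i(y_i)-\chi_i(y_i').
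\end{align*}
Hence, the next value of $\Phi$ is at most
\begin{equation*}
\big(e^{-\eta\delta}+2\eta^2e^{3\eta}\big)\Phi+1+L/2 .
\end{equation*}
For $\eta=\delta/8$, we have $e^{-\eta\delta}\leq1-\frac{15}{16}\eta\delta$ and $2\eta^2e^{3\eta}\leq\frac38\eta\delta$.
The factor in front of $\Phi$ is therefore at most $1-\delta^2/16$, which completes the induction.
\end{proof}

\section{Case Study}\label{sec:case}
We now study a family of lossless DHGs with prescribed supply and return temperatures.
A few central producers with fluctuating output feed $n$ substations, each of which has a TES and a small backup heater.
The analysis covers all controllers and yields the lower bound in Theorem~\ref{thm:main}.(ii).
\begin{prop}\label{prop:lower}
Let $0<\delta<1$ and $\eta>\eta_\delta$.
There is a constant $A$, depending only on $\delta$ and $\eta$, such that for all $n$, $c$ and $N$, every sufficient $C$ satisfies
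\begin{equation*}
\|C\|_1\geq\Big(\frac2\eta H(c)-A\Big)\|c\|_1 .
\end{equation*}
\end{prop}
In the proof, scarce heat has to be distributed just before the forecast reveals who needs it.
The TESs that the controller would like to favor are given a demand that saturates their pipes.
This device and the successive restriction to a subset of the buffers are adapted from the cup game strategies in \cite{narayanan}.

\begin{proof}
\emph{Step 1: Parameters.}
Let $\alpha_*$ be the maximizer in Lemma~\ref{lem:scalar}.(i) for $\eta_\delta$, and let $\beta_*=\alpha_*e^{\eta_\delta}/(1-\alpha_*+\alpha_*e^{\eta_\delta})$.
The relative entropy $I(\beta,\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}$ satisfies
\begin{align*}
0<I(\beta_*,\alpha_*)&=\eta_\delta(\beta_*-\alpha_*)-\Lambda(\eta_\delta)\\
&=\eta_\delta(\beta_*-\alpha_*-\delta).
\end{align*}
For a rational $\alpha\in(0,1)$ with denominator $d$, integers $0<h<K$ and $\varepsilon\in(0,1)$, define
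\begin{gather*}
\theta=\binom Kh\alpha^h(1-\alpha)^{K-h},\\
\gamma=h-K\alpha-K(1+\varepsilon)\delta,\qquad
\zeta=\frac{(1+\varepsilon)\ln(1/\theta)}{2\gamma}.
\end{gather*}
Let $\alpha\to\alpha_*$, $K\to\infty$, $h/K\to\beta_*$ and $\varepsilon\to0$.
Then $K^{-1}\ln(1/\theta)\to I(\beta_*,\alpha_*)$ by Stirling's formula, and hence $\zeta\to\eta_\delta/2$.
We fix the parameters such that
\begin{equation}\label{eq:parameters}
\gamma>0,\qquad\frac{1-\varepsilon}{\zeta+\varepsilon}\geq\frac2\eta .
\end{equation}
Below, $A_1$, $A_2$ and $A_3$ depend only on these parameters.

\emph{Step 2: The grid.}
Let $\Delta t=1$ and $r_i=\delta c_i/N$.
The \emph{size class} $l_i\in\N$ of the $i^{\mrm{th}}$ TES is defined by
\begin{equation*}
u_i:=\|c\|_1(1+\varepsilon)^{-l_i}\leq c_i<(1+\varepsilon)u_i .
\end{equation*}
A consumer with demand $r_i+e_i(k)$ leads from the hot to the cold layer of this TES.
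A backup heater with heat flow in $[0,2r_i]$ leads from the cold to the hot layer.
Each of $K$ central producers leads from its own return intersection to its own supply intersection and has a prescribed heat flow $P_j(k)$.
The $j^{\mrm{th}}$ supply intersection feeds the $i^{\mrm{th}}$ hot layer through a pipe with flow $q_{ji}\in[0,u_i]$.
Return pipes lead from each cold layer to each return intersection.
All other flow bounds are large enough to be inactive.

We set $\kappa=0$ and normalize the temperatures.
Thus, $T^-=T^+=1$ at the producers, heaters, supply intersections, supply pipes and hot layers, and $T^-=T^+=0$ elsewhere.
By \eqref{eq:energy}, the temperatures stay at these values exactly if the mass flow through each HX equals the modulus of its heat flow.
Every admissible operation therefore satisfies, in terms of its mean flows in step $k$,
\begin{equation}\label{eq:example}
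\begin{gathered}
m_i(k+1)=m_i(k)+\textstyle\sum_jq_{ji}(k)-e_i(k)+v_i(k),\\
0\leq q_{ji}(k)\leq u_i,\quad\textstyle\sum_iq_{ji}(k)=P_j(k),\quad|v_i(k)|\leq r_i .
\end{gathered}
\end{equation}
Conversely, every choice in \eqref{eq:example} is realized by a safe flow.
Let $C$ be sufficient, fix a corresponding controller for this grid, and put $\rho_i=C_i/c_i$.
In all scenarios below, $m_i(0)=\overline m_i-c_i/2$.

\emph{Step 3: A random selection.}
Let $\mc G\neq\emptyset$ be a set of TESs from one size class, with common value $u_i=u$, such that $\rho_i\leq\rho$ for all $i\in\mc G$.
In Steps 3 to 5, we show that
\begin{equation}\label{eq:count}
|\mc G|\leq A_1e^{\zeta\rho}.
\end{equation}
Initially, the TESs in $\mc G$ are \emph{active}.
A \emph{stage} begins by deactivating TESs uniformly at random until the number of active ones is a multiple of $d^K$.
It then runs $K$ \emph{rounds}.
In each round, the active TESs are divided into groups $\mc A_1,\ldots,\mc A_K$, where $\mc A_j$ contains those that have received $j-1$ marks so far in this stage.
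In each group, a uniformly random subset of size $\alpha|\mc A_j|$ is marked.
This size is an integer, because after $t$ rounds of the stage all group sizes are multiples of $d^{K-t}$.
At the end of the stage, only the TESs with exactly $h$ marks stay active.

The number $n_s$ of active TESs after $s$ stages is deterministic, with $n_0=|\mc G|$ and $n_s=\theta d^K\lfloor n_{s-1}/d^K\rfloor$.
We run $S$ stages, where $S$ is the largest index with $n_S\geq1$, and denote the final active set by $\mc Z$.
From $0=n_{S+1}\geq\theta^{S+1}|\mc G|-\theta d^K/(1-\theta)$, we obtain
\begin{equation}\label{eq:stages}
|\mc G|\leq\theta^{-S}d^K/(1-\theta).
\end{equation}

Number the rounds consecutively by $t=0,\ldots,SK-1$.
Let $\mc H_t$ comprise all random choices that precede the marking in round $t$, and let
\begin{equation*}
\nu_i=\mbb E[\mathbf 1_{\mc Z}(i)\mid\mc H_t].
\end{equation*}
These weights sum to $n_S$ and vanish for TESs that are not active.
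By symmetry, they take a common value $\nu(\mc A_j)$ on each nonempty group.
Define $\mc U_j=\{i:\nu_i>\nu(\mc A_j)\}$, and let $\mc U_j=\emptyset$ if $\mc A_j$ is empty.

\emph{Step 4: The scenario.}
Round $t$ takes place in step $tN$.
In this step, we set
\begin{equation*}
P_j=u\big(|\mc U_j|+\alpha|\mc A_j|\big),\qquad e_i=u\textstyle\sum_j\mathbf 1_{\mc U_j}(i).
\end{equation*}
In addition, $e_i$ is raised by $u$ in step $(t+1)N$ for every TES marked in round $t$.
All other values of $P_j$ and $e_i$ are zero.

Every realization of this scenario is schedulable.
Indeed, the planner lets the $j^{\mrm{th}}$ producer send $u$ to each TES in $\mc U_j$ and to each TES of $\mc A_j$ that is marked in this round.
Then $m_i-\overline m_i$ only takes the values $-c_i/2$ and $-c_i/2+u_i\leq c_i/2$ at the sampling instants.
The backup heaters run with $v=0$ and provide the reserve.

\emph{Step 5: The loss of the controller.}
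In step $tN$, the controller knows the scenario only up to step $(t+1)N-1$.
Its flows $q_{ji}$ in this step are thus determined by $\mc H_t$.
Put $b_{ji}=q_{ji}-u\mathbf 1_{\mc U_j}(i)$.
If $\mc A_j$ is empty, then $b_{ji}=0$ for all $i$.
Otherwise, we have $b_{ji}\leq0$ and $\nu_i>\nu(\mc A_j)$ for $i\in\mc U_j$, while $b_{ji}\geq0$ and $\nu_i\leq\nu(\mc A_j)$ for $i\notin\mc U_j$.
Hence,
\begin{equation*}
\sum_i\nu_ib_{ji}\leq\nu(\mc A_j)\sum_ib_{ji}=u\alpha\sum_{i\in\mc A_j}\nu_i .
\end{equation*}
Summing over $j$ and taking expectations gives, for every round,
\begin{equation*}
\mbb E\Big[\sum_{i\in\mc Z}\sum_jb_{ji}\Big]\leq u\alpha n_S .
\end{equation*}
By time $k_1=SKN+1$, each TES in $\mc Z$ has been marked $Sh$ times and has lost $Shu$ on that account.
Its backup heater has contributed at most $r_ik_1\leq(1+\varepsilon)\delta u(SK+1)$.
With \eqref{eq:example} and $m_i(0)\leq\overline m_i$, this yields
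\begin{equation*}
\mbb E\Big[\frac1{n_S}\sum_{i\in\mc Z}\big(m_i(k_1)-\overline m_i\big)\Big]\leq-S\gamma u+(1+\varepsilon)u .
\end{equation*}
By \eqref{eq:tank}, the left-hand side is at least $-(1+\varepsilon)u\rho/2$.
Therefore, $S\gamma\leq(1+\varepsilon)(\rho/2+1)$, and \eqref{eq:stages} gives \eqref{eq:count}.

\emph{Step 6: Summation over the size classes.}
We apply \eqref{eq:count} with $\rho=1,2,\ldots$ and obtain, for every size class $l$,
\begin{equation*}
\sum_{i:\,l_i=l}e^{-(\zeta+\varepsilon)\rho_i}\leq\sum_{\rho=1}^\infty A_1e^{\zeta\rho}e^{-(\zeta+\varepsilon)(\rho-1)}=:A_2<\infty .
\end{equation*}
Since $\pi_i<(1+\varepsilon)^{1-l_i}$, it follows that
\begin{equation*}
\sum_{i=1}^n\pi_i^\varepsilon e^{-(\zeta+\varepsilon)\rho_i}\leq A_2\sum_{l=0}^\infty(1+\varepsilon)^{\varepsilon(1-l)}=:A_3<\infty .
\end{equation*}
This plays the role of Kraft's inequality in source coding \cite{cover}.
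By the concavity of the logarithm,
\begin{align*}
\ln A_3&\geq\sum_{i=1}^n\pi_i\ln\big(\pi_i^{\varepsilon-1}e^{-(\zeta+\varepsilon)\rho_i}\big)\\
&=(1-\varepsilon)H(c)-(\zeta+\varepsilon)\frac{\|C\|_1}{\|c\|_1}.
\end{align*}
The claim now follows from \eqref{eq:parameters}.
\end{proof}
For large $N$, a star with a single central producer is already as hard.
This producer serves the $K$ groups in $K$ consecutive steps, which are followed by $N-1$ idle steps, and the marks become demand in the first step of the next round.
The proof then applies with $\delta(N+K-1)/N$ in place of $\delta$ in the definition of $\gamma$, and the leading constant tends to $2/\eta_\delta$ as $N\to\infty$.

\begin{table}
\centering
\caption{Rounded constants of the storage law.}
\label{tab:constants}
\begin{tabular}{c|cccc}
\toprule
$\delta$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\
\midrule
$\eta_\delta$ & $0.81$ & $2.12$ & $5.29$ & $14.8$\\
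$2/\eta_\delta$ & $2.48$ & $0.94$ & $0.38$ & $0.14$\\
\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab:constants} lists some values of this constant, which behaves like $1/(4\delta)$ for small $\delta$.
As an illustration, let each planned TES hold six hours of the nominal load of its substation, and let the reserve be $10\%$ of this load.
Then the critical forecast horizon is $60\,\mrm h$, whatever the size and topology of the grid.
A forecast of $15\,\mrm h$ corresponds to $\delta=0.25$.
For $n$ equal TESs, the leading term of the worst-case storage factor is then $0.94\ln n$.

\section{Conclusion}\label{sec:conclusion}
We compared the operation of a DHG under a finite, exact forecast with that of a planner who knows the future, uses safe flows and leaves a reserve.
For convex hydraulic constraints, no additional storage is needed if the reserve can fill the planned capacities within the horizon.
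Below this threshold, the worst-case storage factor grows like the entropy of the planned capacities.
A convex multi-step MPC with a hyperbolic cosine terminal cost attains the optimal leading constant.
Without convexity, the threshold and the order of growth are the same.

A particular grid may need less storage than the worst case, and for few TESs the lower-order terms in \eqref{eq:sizing} matter.
It remains open to determine these terms, and to compare with planners that also store heat in the temperature band of the pipes.

\end{document}
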